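# Polylogarithmic Convergence of Proximity Algorithms for Anisotropic L1/TV Denoising of Cartoon-like Images under Impulsive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the proximity algorithm of Li, Micchelli, Shen and Xu for the anisotropic L1/TV model, with a fixed number of gray levels and a rational regularization parameter. We assume independent impulsive noise of any fixed positive level, and a clean image whose level lines have small density in every window of some fixed radius. For an image of $m$ pixels, we prove that with high probability the algorithm reaches accuracy $\varepsilon$ in $(\log m)^{O(1)}\log(1/\varepsilon)$ iterations. Rounding then gives an exact solution. Moreover, each pixel converges in mean square at a stretched exponential rate independent of $m$. Under the same assumptions, the component-wise Gauss-Seidel version converges in polylogarithmically many iterations for a suitable step size of order $(\log m)^{-O(1)}$. The noise is essential: without it, images of the same class can require order $\sqrt m$ iterations. The proof rests on a deterministic error bound whose constant depends on the range of influence in the model and not on the number of pixels.

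## 1 Introduction

The L1/TV model is a standard tool for removing impulsive noise [8, 17]. Li, Micchelli, Shen and Xu [14] proposed two proximity algorithms that solve it without smoothing either of its terms. The first is a form of the primal-dual method of Chambolle and Pock [7], and they proved its convergence without a rate. The second replaces the primal update by a component-wise Gauss-Seidel sweep, and they supported it by experiments. They also observed that the unsmoothed model suits cartoon-like images. In this paper we ask how many iterations the two algorithms need on such images, and in particular whether this number must grow like a power of the image size.

The available estimates fall into two groups. The first consists of sublinear bounds, such as the ergodic $O(1/k)$ rate in [7]. The second consists of linear rates for linear programs, which include the anisotropic L1/TV model. These rates are governed by Hoffman or sharpness constants [5, 15]. For restarted methods they give polynomial iteration bounds on totally unimodular programs [12] and, with high probability, on random programs [20]. All of these bounds grow polynomially with the size of the problem. For Gauss-Seidel updates, convergence is known for symmetric sweeps applied to a linear subproblem [6], which does not cover the one-directional nonlinear sweep of [14].

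We show that the noise removes the polynomial dependence on the size. Our results concern the anisotropic total variation, integer data in a fixed range, and a rational regularization parameter. The noise is independent from pixel to pixel. In the case of salt-and-pepper noise of level $p>0$, we assume that for some radius $r$ each level line of the clean image has length at most $\varepsilon_0r^2$ in every window of radius $r$. Here $\varepsilon_0>0$ depends only on $p$ and the regularization parameter. We then prove the following.

- With high probability, the first algorithm, unmodified and with fixed admissible step sizes, reaches accuracy $\varepsilon$ in $(r\log m)^{O(1)}\log(1/\varepsilon)$ iterations.
- Its root mean square error at each pixel is at most $C\exp(-ck^{1/40})$ after $k$ iterations, with constants independent of $m$.
- With high probability, the Gauss-Seidel algorithm converges in $(r\log m)^{O(1)}\log(1/\varepsilon)$ iterations, in any fixed order of the pixels, for a suitable step size of order $(r\log m)^{-O(1)}$ and a fixed ratio of the primal and dual steps.

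The exponents and constants are large, and we have not tried to optimize them.

The main new step is deterministic. We introduce a decoupling radius $L$, beyond which boundary values do not affect the solution. We prove that on images with values bounded by $M$, the optimality system satisfies an error bound with a constant polynomial in $L$ and $M$ alone. For every image, this bounds the number of iterations by a polynomial in $L$ and $\log m$. The proof localizes Robinson's device of mixing with an interior point [19] by means of exponential weights. The passage from an error bound to a rate follows Luque [16], in the metric of He and Yuan [11].

It remains to show that noise makes $L$ logarithmic. Each level set of a solution is a ground state of a random field Ising model. Aizenman and Wehr [3] proved that such models have no long-range order in the plane. Exponential decay of the boundary influence was proved for identically distributed Gaussian fields by Ding and Xia [10] and by Aizenman, Harel and Peled [1]. Our fields are two-valued and inhomogeneous, so we prove the estimate that we need. From [1, 2, 10] we take the surface tension, its bound by the disagreement set, and the use of circuits and small shifts of the field. In place of their tortuosity estimates, we use the crossing theorem of Köhler-Schindler and Tassion [13] and the martingale argument behind the inequality of O'Donnell and Servedio [18].

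The paper has six sections. Section 2 characterizes the solutions of a decoupled problem and proves the error bound. Section 3 derives rates for both algorithms. Section 4 estimates the decoupling radius of a noisy image. The main theorems are in Section 5, and Section 6 concludes.

## 2 A Characterization and an Error Bound

An image is a function on a rectangle $V\subset\mathbb Z^2$ with $m\ge2$ pixels. Let $E$ be the set of edges joining adjacent pixels, and let $B:\mathbb R^V\to\mathbb R^E$ be the first-order difference matrix, so that $\|B\|^2<8$. The symbol $\|\cdot\|$ denotes the $\ell^2$-norm. The *window* of radius $r$ at $v$ is
$$\Lambda_r(v):=\{w\in V:|w-v|_\infty\le r\}.$$
We fix an integer $K\ge1$ and a rational $\lambda>0$ with denominator $\nu$. For $x\in\{0,\dots,K\}^V$, the model is
$$\min\{J(u):=\lambda\|u-x\|_1+\|Bu\|_1:u\in\mathbb R^V\}.\tag{1}$$
The letters $c,C$ denote positive constants that depend only on $\lambda$, $K$ and parameters declared fixed. They never depend on $V$ or $x$.

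We treat the two terms of (1) together. An *arc* is an edge or a pixel. Put
$$N:=\begin{bmatrix}B\\I\end{bmatrix},\qquad g(u):=(Bu,\,u-x),$$
and let $\lambda_a:=1$ for edges and $\lambda_a:=\lambda$ for pixels. Then $J(u)=\sum_a\lambda_a|g_a(u)|$. A vector $y$ indexed by arcs is a *certificate* for $u$ if
$$N^\top y=0\quad\text{and}\quad y_a\in\lambda_a\partial|\cdot|(g_a(u))\ \text{ for all }a.\tag{2}$$
By linear programming duality, $u$ is a solution if and only if it has a certificate, and a certificate for one solution certifies all of them. We write $U^\star$ for the set of solutions and $Y^\star$ for the set of certificates.

We next recall the decomposition into levels. For binary data $\omega\in\{0,1\}^V$, a set $\Lambda\subset V$ and a configuration $\sigma\in\{0,1\}^V$, let
$$H_\Lambda(\sigma):=\sum_{\{v,w\}\in E,\ \{v,w\}\cap\Lambda\ne\emptyset}|\sigma_v-\sigma_w|+\lambda\sum_{v\in\Lambda}|\sigma_v-\omega_v|.$$
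We call $\sigma$ *optimal in $\Lambda$* if it minimizes $H_\Lambda$ among the configurations with the same values outside $\Lambda$. These are its *boundary values*. Since $H_\Lambda$ is submodular, there are a smallest and a largest optimal configuration. Both are nondecreasing in $\omega$ and in the boundary values.

At level $t\in\mathbb R$ the data are $\omega=\mathbf 1_{x>t}$. We write $H^t$ for $H_V$ with these data, and $g^t$ for $g$ with $x$ replaced by $\omega$. The coarea formula reads
$$|g_a(u)|=\int|g^t_a(\mathbf 1_{u>t})|\,dt.$$
It has the following standard consequences [8, 9].

- We have $\min J=\int\min H^t\,dt$. Solutions take values in $[0,K]$, and almost all of their level sets minimize the corresponding $H^t$.
- If $\sigma^t$ minimizes $H^t$ for $t=0,\dots,K-1$, then $u=\sum_t\sigma^t$ is a solution and $|g_a(u)|=\sum_t|g^t_a(\sigma^t)|$.
- The minimizers of $H^t$ are characterized by a certificate as in (2).

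Let $Q\subset\Lambda$ be rectangles in $V$, with no edge between $Q$ and $V\setminus\Lambda$. Let $\Phi(\xi,\zeta)$ be the minimum of $H_{\Lambda\setminus Q}$ with boundary values $\xi$ on $V\setminus\Lambda$ and $\zeta$ on $Q$. The *tension* is
$$T(Q,\Lambda):=\Phi(0,1)+\Phi(1,0)-\Phi(0,0)-\Phi(1,1).$$
It depends only on the data in $\Lambda\setminus Q$. By submodularity, $\Phi(\xi,0)+\Phi(0,\zeta)-\Phi(0,0)-\Phi(\xi,\zeta)$ is nondecreasing in $\xi$ and $\zeta$, so it lies in $[0,T(Q,\Lambda)]$. In particular, if the tension vanishes, then $\Phi$ is a function of $\xi$ plus a function of $\zeta$.

For an integer $L\ge2$, we say that $x$ is *$L$-decoupled* if $T(\Lambda_1(v),\Lambda_L(v))=0$ for all $v\in V$ and all levels $t=0,\dots,K-1$. Every image has this property for large enough $L$. It implies the following statement at each of these levels.

**(D)** The set of restrictions to $\Lambda_1(v)$ of the configurations optimal in $\Lambda_L(v)$ is the same for all boundary values. It equals the set of restrictions of the minimizers of $H^t$.

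An arc $a$ is *rigid* if $g_a(u)=0$ for every solution $u$. Our first lemma shows that decoupling gives strict complementarity with a margin independent of $m$.

**Lemma 2.1.** *Let $x$ be $L$-decoupled. There are $u^\star\in U^\star$, $y^\star\in Y^\star$ and $\gamma\ge cL^{-2}$ such that*

*(a) $|y^\star_a|\le\lambda_a-\gamma$ for every rigid arc, and $|g_a(u^\star)|\ge\gamma$ for every other arc.*

*(b) For every pixel $v$, one of the following holds. Either a path of rigid edges in $\Lambda_L(v)$ joins $v$ to a rigid pixel, or the component of $v$ in the graph of rigid edges lies in $\Lambda_L(v)$ and contains no rigid pixel.*

*Proof.* Fix a level in $\{0,\dots,K-1\}$. If $\sigma$ is optimal in every $\Lambda_L(v)$, then by (D) it agrees on each $\Lambda_1(v)$ with a minimizer. It therefore satisfies the certificate conditions arc by arc, and is itself a minimizer. Hence any other configuration can be improved by at least $1/\nu$ by changing at most $(2L+1)^2$ pixels. Repeating this step, we reach a minimizer after changing at most $\nu(2L+1)^2(H^t(\sigma)-\min H^t)$ pixels. Since $g^t$ vanishes on rigid arcs at every minimizer,
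$$H^t(\sigma)-\min H^t\ge\gamma\sum_{a\text{ rigid}}|g^t_a(\sigma)|$$
with $\gamma=cL^{-2}$. For $t\notin[0,K)$ the data are constant and this inequality is immediate. Integrating in $t$ shows that every solution of (1) also minimizes $J(u)-\gamma\sum_{a\text{ rigid}}|g_a(u)|$. A certificate for this problem is the required $y^\star$.

For each nonrigid arc $a$, choose a pixel $v(a)$ belonging to it, a level, and a minimizer at that level with $g^t_a\ne0$. Divide these arcs into at most $CL^2$ classes such that, within a class, the windows $\Lambda_L(v(a))$ are disjoint. Fix a class and start from any minimizers $\sigma^t$. By (D), for each $a$ in the class we can reoptimize the chosen level in $\Lambda_L(v(a))$ so that $g^t_a\neq0$. Summing over levels gives a solution with $|g_a|\ge1$ on the whole class. Let $u^\star$ be the average of these solutions over the classes. No cancellation occurs, because $y^\star$ fixes the signs. This proves (a).

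To prove (b), let $\Lambda=\Lambda_L(v)$, and let $P$ be the component of $v$ for the rigid edges inside $\Lambda$. Suppose that $P$ contains no rigid pixel and that some rigid edge joins $P$ to $V\setminus\Lambda$. On $P$ the solution $u^\star$ equals a constant $\kappa_0$, and $x\ne\kappa_0$ there. Choose $t\in(0,K)$ and $t'$ on opposite sides of $\kappa_0$, so close to it that $u^\star$ and $x$ take no other value between them.

Let $\sigma=\mathbf 1_{u^\star>t}$. Obtain $\sigma'$ by flipping $P$ together with the outside pixels joined to $P$ by rigid edges. An outside pixel has at most one neighbor in $\Lambda$, so $g^t(\sigma')$ vanishes on all rigid edges meeting $\Lambda$. On any other arc meeting $\Lambda$, it equals $g^t(\sigma)$ or $g^{t'}(\mathbf 1_{u^\star>t'})$. Hence both $\sigma$ and $\sigma'$ satisfy the inclusions in (2) with $y^\star$ on all arcs meeting $\Lambda$.

Since $N^\top y^\star=0$, both configurations are optimal in $\Lambda$ at level $t$, and every optimal configuration with the same boundary values as either one satisfies the same inclusions. By (a), such a configuration has no jump across a rigid edge. The two sets of boundary values therefore force opposite values at $v$, which contradicts (D). □

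We call the pixels in the first case of (b) *anchored*, and the components in the second case *floating*. We now prove the error bound.

**Proposition 2.2.** *Let $x$ be $L$-decoupled, and let $\|u\|_\infty\le M$ with $M\ge K$. Suppose that $y_a\in\lambda_a\partial|\cdot|(d_a)$ for all arcs, and put $f:=N^\top y$ and $s:=d-g(u)$. Then*
$$\operatorname{dist}(u,U^\star)+\operatorname{dist}(y,Y^\star)\le CL^{18}M^6(\|f\|+\|s\|).$$

*Proof.* We assume $(f,s)\ne0$, since otherwise there is nothing to prove. Take $u^\star,y^\star,\gamma$ from Lemma 2.1, and write $\delta u=u-u^\star$ and $\delta y=y-y^\star$. We attach each edge to one of its endpoints, so that functions of pixels can be evaluated at arcs.

*Local operators.* Choose a root in each floating component. For each pixel $v$, choose a simple path $\pi_v$ of rigid arcs in $\Lambda_L(v)$. If $v$ is anchored, the path ends with a rigid pixel arc. Otherwise it ends at the root. Let $(Wz)_v$ be the signed sum of $z$ along $\pi_v$, with signs such that
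$$WN=I-\Pi.$$
Here $(\Pi u)_v$ is zero for anchored $v$, and is the value of $u$ at the root otherwise. Thus $N\Pi$ vanishes on rigid arcs. The entries of $W$ lie in $\{0,\pm1\}$, are supported on rigid arcs, and have range at most $L+1$.

*Weights.* Let $\varrho$ be the graph distance in which rigid edges of floating components have length zero and all other edges have length one. Then $|v-w|_\infty\le(L+1)\varrho(v,w)+L$. Let $\theta=c_0\gamma/(M+L^2)$, with a small constant $c_0$, and define
$$\psi_v:=\sum_we^{-\theta\varrho(v,w)}\Big(|f_w|+\sum_{a\text{ attached to }w}|s_a|\Big).$$
The row sums of this symmetric kernel are at most $C(L/\theta)^2$, so
$$\|\psi\|\le C(L/\theta)^2(\|f\|+\|s\|).\tag{3}$$
Each of the functions $e^{-\theta\varrho(v_0,\cdot)}$, $\psi$ and $\min\{1,A\psi\}$, for $A>0$, is constant on floating components. It changes by a relative amount $O(\theta)$ across an edge, and by a factor of at most $2$ over a distance $L+2$.

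*Step 1: a pointwise bound.* Put $e_a=|d_a|$ on rigid arcs and $e_a=|\delta y_a|$ on the other arcs. By Lemma 2.1(a),
$$\gamma e_a\le\delta y_a\,(d_a-g_a(u^\star))=\delta y_a\,(N\delta u+s)_a.\tag{4}$$
On rigid arcs $N\delta u=d-s$, and therefore
$$|(\delta u-\Pi\delta u)_v|\le\sum_{a\in\pi_v}(e_a+|s_a|).\tag{5}$$

Multiply (4) by $\varphi_a$, where $\varphi=e^{-\theta\varrho(v_0,\cdot)}$, and sum over arcs. We have $\langle\delta y,N(\varphi\,\delta u)\rangle=\langle f,\varphi\,\delta u\rangle$. Moving $\varphi$ inside $N$ leaves an error of size $|\delta y_a||\varphi_v-\varphi_w||\delta u_w|$ on each edge $a=\{v,w\}$ attached to $v$. There are three cases.

- On a nonrigid edge, the error is at most $C\theta M\varphi_ae_a$.
- On a rigid edge of a floating component, it is zero.
- On any other rigid edge, $w$ is anchored, so (5) bounds $|\delta u_w|$.

It follows that
$$\gamma\sum_a\varphi_ae_a\le CM\psi_{v_0}+C\theta(M+L^2)\Big(\sum_a\varphi_ae_a+\psi_{v_0}\Big).$$
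For small $c_0$ we can absorb the last sum. Choosing $v_0$ to be the pixel attached to $a$ gives $e_a\le CM\psi_a/\gamma$.

Let $\delta y^{\rm rig}$ be $\delta y$ with its nonrigid entries replaced by zero. With $A_0=CM^2L^2/\gamma$, we obtain the pointwise estimates
$$|\delta u-\Pi\delta u|\le A_0\psi,\qquad|N^\top\delta y^{\rm rig}|\le A_0\psi.\tag{6}$$
On a nonrigid arc, with $\epsilon_a=\operatorname{sign}y^\star_a$, we also have
$$\epsilon_ag_a(u)\ge-A_0\psi_a.\tag{7}$$
Indeed, if $\epsilon_ad_a\ge0$, the left side is at least $-|s_a|$. Otherwise $e_a=2\lambda_a$, and $|g_a(u)|\le2M\le CMe_a$.

*Step 2: exact solutions nearby.* Let $\chi=\min\{1,A_0\psi/\theta\}$, so that $(1-\chi)A_0\psi\le\theta\chi$. Define
$$\bar u:=u^\star+(1-\chi)\Pi\delta u.$$
Since $\chi$ is constant on floating components, $g(\bar u)$ vanishes on rigid arcs. On a nonrigid arc, (6) and (7) give
$$\epsilon_ag_a(\bar u)\ge\chi_a|g_a(u^\star)|+(1-\chi_a)\epsilon_ag_a(u)-C\theta M\chi_a\ge(\gamma-C\theta M)\chi_a\ge0.$$
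Hence $y^\star$ certifies $\bar u$.

Next let $z=(1-\chi)\delta y^{\rm rig}$ and define
$$\bar y:=y^\star+z-W^\top N^\top z.$$
Then $N^\top\bar y=(N\Pi)^\top z=0$, and $\bar y=y^\star$ on nonrigid arcs. By (6), $|N^\top z|\le C\theta\chi$. On a rigid arc we therefore have
$$|\bar y_a|\le|\chi_ay^\star_a+(1-\chi_a)y_a|+C\theta L^2\chi_a\le\lambda_a-(\gamma-C\theta L^2)\chi_a\le\lambda_a.$$
Hence $\bar y$ certifies $u^\star$.

Finally, $|\bar u-u|$ and $|\bar y-y|$ are pointwise at most $CMA_0\psi/\theta$. The result follows from (3), together with $A_0\le CM^2L^4$ and $1/\theta\le CML^4$. □

## 3 Convergence Analysis

We now state the algorithms of [14] in matrix form. Let $\alpha,\beta>0$ and $\rho:=\beta/(\lambda\alpha)$. Fix an order of the pixels. Let $S_{vw}=1$ if $w$ is a neighbor of $v$ that precedes it, and $S_{vw}=0$ otherwise. Starting from $u^0=x$ and $b^0=d^0=0$, we compute
$$\begin{cases}u^{k+1}=x+\operatorname{prox}_{\frac1\alpha\|\cdot\|_1}\big((I-\rho B^\top B)u^k+\vartheta\rho S(u^{k+1}-u^k)-x-\rho B^\top(b^k-d^k)\big),\\ d^{k+1}=\operatorname{prox}_{\frac1\beta\|\cdot\|_1}(Bu^{k+1}+b^k),\\ b^{k+1}=b^k+Bu^{k+1}-d^{k+1}.\end{cases}\tag{8}$$
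The choice $\vartheta=0$ is *Algorithm 1*. The choice $\vartheta=1$ is *Algorithm 2*, in which each pixel uses the neighbors already updated.

We fix $\rho_0<1/8$ and the product $\alpha\beta$, and consider $0<\rho\le\rho_0$. Then both $\beta$ and $\tau:=1/(\lambda\alpha)$ are constant multiples of $\sqrt\rho$, and $\rho=\tau\beta$. Put $q^k:=\beta b^k$ and $\Delta u:=u^{k+1}-u^k$. For $k\ge1$, the scheme (8) implies
$$\Delta u-\vartheta\rho S\Delta u=-\tau\big(w^{k+1}+B^\top(2q^k-q^{k-1})\big),\qquad w^{k+1}\in\lambda\partial\|\cdot\|_1(u^{k+1}-x).\tag{9}$$
Moreover, $q^k$ is the projection of $q^{k-1}+\beta Bu^k$ onto $[-1,1]^E$, and $q^k\in\partial\|\cdot\|_1(d^k)$.

To apply Proposition 2.2 we need a bound in the maximum norm, which the usual $\ell^2$ estimates do not provide.

**Lemma 3.1.** *If $\vartheta=0$, or if $\vartheta=1$ and $\rho\le c$, then $\|u^k\|_\infty\le C\log m$ for all $k$.*

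*Proof.* The first step of (8) gives $\|u^1-x\|_\infty\le K$. By (9), $\|\Delta u\|_\infty\le C\tau$ for $k\ge1$.

Let $n=\lceil2/\beta\rceil+1$, so that $n\tau\le C$. There is a constant $C_1$ with the following property. If $|(Bu^k)_e|\ge C_1$, then $k>n$, and $(Bu^j)_e$ has a fixed sign and modulus at least one for $k-n\le j\le k$. In that case $q^{k-1}_e=q^k_e=\operatorname{sign}(Bu^k)_e$.

For a small constant $\zeta>0$, let $F_v=\exp(\zeta u^k_v)$ and $\Psi^k=\sum_vF_v$. Taylor's formula gives
$$\Psi^{k+1}\le\Psi^k+\zeta\langle F,\Delta u\rangle+C\zeta^2\tau^2\Psi^k.$$
We insert (9) and estimate its three terms.

- Since $w^{k+1}_v=\lambda$ whenever $u^k_v\ge C$, we have $\langle F,w^{k+1}\rangle\ge\lambda\Psi^k-Cm$.
- In $\langle BF,2q^k-q^{k-1}\rangle$, the edges with $|(Bu^k)_e|\ge C_1$ contribute nonnegative terms. The other edges contribute at least $-C\zeta\Psi^k$ in total.
- The term containing $S$ is at most $C\vartheta\rho\tau\Psi^k$ in modulus.

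For small $\zeta$ and $\vartheta\rho$, we obtain
$$\Psi^{k+1}\le(1-\zeta\tau\lambda/2)\Psi^k+C\zeta\tau m.$$
Thus $\Psi^k\le Cm$, which gives the upper bound. The lower bound is symmetric. □

The following theorem is deterministic and applies to every image.

**Theorem 3.2.** *Let $x$ be $L$-decoupled and put $\kappa:=L^{18}\log^6(2m)$. Assume that $\vartheta=0$, or that $\vartheta=1$ and $\rho\le c\kappa^{-2}$. Then $u^k$ converges to a solution $u^\infty$ of (1), and for $k\ge1$,*
$$\|u^{k+1}-u^k\|\le C\sqrt m\,e^{-c\rho k/\kappa^2},\qquad\|u^k-u^\infty\|\le C\frac{\kappa^2}{\rho}\sqrt m\,e^{-c\rho k/\kappa^2}.$$

*Proof.* Let $z^k=(u^k,q^{k-1})$, $\Delta z=z^{k+1}-z^k$, and
$$P:=\begin{bmatrix}\tau^{-1}I&B^\top\\B&\beta^{-1}I\end{bmatrix},\qquad\|z\|_*^2:=\sqrt\rho\,\langle z,Pz\rangle.$$
Since $\rho\le\rho_0<1/8$, the norm $\|\cdot\|_*$ is equivalent to $\|\cdot\|$, uniformly in $\rho$. Let $Z^\star$ be the set of pairs consisting of a solution and the edge part of a certificate. Let $D_k$ be the distance from $z^k$ to $Z^\star$ in $\|\cdot\|_*$.

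Apply Proposition 2.2 to $u^{k+1}$, with $y=(q^k,w^{k+1})$ and $d=(d^k,u^{k+1}-x)$. The residual $s$ vanishes on pixel arcs, and we identify it with its edge part. By (8) and (9),
$$(f,s)=-P\Delta z+\vartheta\beta(S\Delta u,0).\tag{10}$$
Together with Lemma 3.1, this gives $D_{k+1}\le C\kappa\rho^{-1/2}\|\Delta z\|_*$. By the triangle inequality,
$$D_k+\|\Delta z\|_*\le C\kappa\rho^{-1/2}\|\Delta z\|_*.\tag{11}$$

Let $z^\star\in Z^\star$ be nearest to $z^k$. Monotonicity of the subdifferentials gives $\langle(f,s),z^{k+1}-z^\star\rangle\ge0$. Using (10), then (11), we find that
$$\begin{aligned}D_{k+1}^2&\le D_k^2-\|\Delta z\|_*^2+C\vartheta\rho\|\Delta z\|_*\|z^{k+1}-z^\star\|_*\\&\le D_k^2-(1-C\vartheta\kappa\sqrt\rho)\|\Delta z\|_*^2\le D_k^2-\tfrac12\|\Delta z\|_*^2.\end{aligned}$$
Hence $\|\Delta z\|_*\le\sqrt2D_k$, and by (11), $D_{k+1}^2\le(1-c\rho/\kappa^2)D_k^2$. Since $D_1\le C\sqrt m$, the first estimate follows. Summing it gives the second. The limit is a solution because $D_k\to0$. □

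## 4 Decoupling by Noise

In this section we fix one level. The data $\omega_v$ are independent, with
$$\pi_v:=\mathbb P(\omega_v=1)\in[\eta,1-\eta],$$
where $\eta>0$ is fixed. Constants depend only on $\lambda$ and $\eta$. The definitions apply to $\mathbb Z^2$ as well as to $V$.

For a finite set $\Lambda$, let $\sigma^+_\Lambda$ be the smallest optimal configuration with boundary values $1$. Let $\sigma^-_\Lambda$ be the largest one with boundary values $0$. Define the disagreement sets
$$\mathcal C(\Lambda):=\{v\in\Lambda:\sigma^+_\Lambda(v)=1,\ \sigma^-_\Lambda(v)=0\},\qquad\mathcal D_s:=\{v:v\in\mathcal C(\Lambda_s(v))\}.$$
If $\Lambda'\subset\Lambda$, then $\sigma^+_\Lambda\le\sigma^+_{\Lambda'}$ on $\Lambda'$. Equality holds if $\sigma_\Lambda^+=1$ on the outer neighbors of $\Lambda'$. The symmetric statements hold for $\sigma^-$. In particular, $\mathcal C(\Lambda)\cap\Lambda'\subset\mathcal C(\Lambda')$.

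Let $G_\Lambda(\omega)$ be the minimum of $H_\Lambda$ with boundary values $0$, minus its minimum with boundary values $1$. Let $\partial_vG_\Lambda$ be its increment when $\omega_v$ changes from $0$ to $1$.

**Lemma 4.1.** *(a) Every component of $\mathcal C(\Lambda)$ is adjacent to the complement of $\Lambda$. If $T(Q,\Lambda)>0$, then a path in $\mathcal C(\Lambda\setminus Q)$ joins a neighbor of $Q$ to a neighbor of the complement of $\Lambda$.*

*(b) For $s\le R$,*
$$T(\Lambda_R(v),\Lambda_{5R}(v))\le\frac2R\,\big|\mathcal D_s\cap(\Lambda_{3R}(v)\setminus\Lambda_{2R}(v))\big|.$$

*(c) We have $\partial_vG_\Lambda\ge0$, and $\partial_vG_\Lambda\ge1/\nu$ whenever $v\in\mathcal C(\Lambda)$. When only the data in $Q$ vary, $G_\Lambda$ stays in an interval of length $T(Q,\Lambda)$.*

*Proof.* For a finite set $A$, let $\sigma=\sigma_A^+$ and $\sigma'=\sigma^+_A\wedge\sigma^-_A$. By submodularity, $\sigma'$ is optimal for the boundary values $0$. The two configurations differ exactly on $\widehat{\mathcal C}=\mathcal C(A)\cup A^c$. Exchanging them on a set $X\subset\widehat{\mathcal C}$ increases $H_A(\sigma)+H_A(\sigma')$ by twice the number of edges that meet $A$ and join $X$ to $\widehat{\mathcal C}\setminus X$.

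If $X$ is a component of $\mathcal C(A)$ not adjacent to $A^c$, the exchange costs nothing, which contradicts the minimality of $\sigma$. Now take $A=\Lambda\setminus Q$. Whenever $Q\subset X\subset\Lambda$, the cost of the exchange bounds $T(Q,\Lambda)$ from above. Taking for $X$ the union of $Q$ and the components of $\mathcal C(A)$ adjacent to it completes the proof of (a).

For (b), average this bound over $X=\widehat{\mathcal C}\cap\Lambda_j(v)$ with $2R\le j<3R$. In the ring $\Lambda_{3R}(v)\setminus\Lambda_{2R}(v)$, the set $\mathcal C(A)$ is contained in $\mathcal D_s$.

For (c), omit the data term at $v$. Let $a_i$ be the minimal energy with $\sigma_v=1$ minus that with $\sigma_v=0$, for the boundary values $i\in\{0,1\}$. Then $a_1\le a_0$, and both are multiples of $1/\nu$. The increment $\partial_vG_\Lambda$ is the length of $[a_1,a_0]\cap[-\lambda,\lambda]$. Also, $v\in\mathcal C(\Lambda)$ if and only if $a_1<\lambda(2\omega_v-1)<a_0$. This proves the first two claims. Finally, $G_\Lambda$ lies between the extreme values of $\Phi(0,\zeta)-\Phi(1,\zeta)$ over $\zeta$, and these differ by $T(Q,\Lambda)$. □

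We shall use the following result [13, Theorem 1]. Let $\mathrm{Cr}(a,b)$ be the event that an open path crosses $[-a,a]\times[-b,b]$ from left to right. For every $j\ge1$ there is an increasing homeomorphism $\psi_j$ of $[0,1]$ such that
$$\mathbb P(\mathrm{Cr}(jn,n))\ge\psi_j\big(\mathbb P(\mathrm{Cr}(n,jn))\big)\quad\text{for all }n\ge1.\tag{12}$$
This holds for every positively associated bond percolation on $\mathbb Z^2$ that is invariant under the lattice symmetries. We apply it to random sets of sites by declaring an edge open when both of its endpoints belong to the set.

**Lemma 4.2.** *There are $\delta>0$ and $R_0$ such that, for identically distributed data on $\mathbb Z^2$ with $\pi\in[\eta,1-\eta]$, and for all $R\ge R_0$,*
$$\mathbb P\big(T(\Lambda_R(0),\Lambda_{5R}(0))=0\big)\ge\delta.$$

*Proof.* Suppose that this probability is smaller than $\delta$. Let $n$ be a large constant, chosen at the end, and let $R$ be large in terms of $n$. We write $o(1)$ for a quantity that tends to zero with $\delta$ for fixed $n$, uniformly in $R$ and $\pi$. Put
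$$s=\lfloor R/(50n)\rfloor,\qquad R'=n(2s+1)+s,\qquad Q=\Lambda_{R'}(0),\qquad\Lambda=\Lambda_{5R'}(0).$$
Then $\Lambda\subset\Lambda_R(v)$ for every $v\in\Lambda$.

Tile the plane by the boxes $\Lambda_s(z)$, $z\in(2s+1)\mathbb Z^2$, and let $X_z=|\mathcal D_{4s}\cap\Lambda_s(z)|$. This variable depends only on the data in $\Lambda_{5s}(z)$. Call $z$ *inner* if $\Lambda_{5s}(z)\subset Q$, and *outer* if $\Lambda_s(z)$ meets $\Lambda_{3R'}(0)\setminus\Lambda_{2R'}(0)$. There are at least $n^2$ inner boxes and at most $Cn^2$ outer ones. The outer variables $X_z$ do not depend on the data in $Q$.

*Step 1: circuits.* Let
$$\mathcal S^+=\{v:\sigma^+_{\Lambda_R(v)}(v)=1\},\qquad\mathcal S^-=\{v:\sigma^-_{\Lambda_R(v)}(v)=0\}.$$
Each of these sets is monotone in $\omega$, hence positively associated by the Harris inequality. Each is invariant in law under the lattice symmetries, and $\mathcal S^+\cap\mathcal S^-=\mathcal D_R$.

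By Lemma 4.1(a), with probability at least $1-\delta$ the set $\mathcal D_R$ contains a path of diameter at least $R-1$ in $\Lambda_{3R}(0)$. Put $s'=\lfloor s/2\rfloor$. Such a path realizes one of $Cn^2$ fixed translates or rotations of $\mathrm{Cr}(s',12s')$. By positive association, $\mathrm{Cr}(s',12s')$ has probability at least $1-\delta^{1/(Cn^2)}$ for each of $\mathcal S^\pm$. By (12), $\mathrm{Cr}(12s',s')$ has probability $1-o(1)$. Hence, with probability $1-o(1)$, each of $\mathcal S^\pm$ contains a circuit around every inner box $\Lambda_s(z)$, lying in $\Lambda_{3s}(z)\setminus\Lambda_s(z)$.

Also with probability $1-o(1)$, a horizontal crossing of $\Lambda_{s'}(0)$ in $\mathcal S^+$ meets a vertical crossing in $\mathcal S^-$. Their common point $v$ is joined to distance $R$ within $\mathcal C(\Lambda_R(v))$. The initial part of this path lies in $\mathcal D_{4s}\cap\Lambda_s(0)$. Thus $\mathbb P(X_0\ge s/2)=1-o(1)$.

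Let $\mu$ be the least integer with $\mathbb P(X_0>\mu)\le1/300$. Then $\mu\ge s/2$ and $\mathbb P(X_0\ge\mu)>1/300$. Let $X^0$ count the pixels of $\mathcal D_{4s}\cap\Lambda_s(0)$ at which $\omega=0$. By the symmetry $\omega\mapsto1-\omega$, we may assume that $\mathbb P(X^0\ge\mu/2)\ge1/600$.

*Step 2: raising the data in $Q$.* Let $U_v$ be independent uniform variables on $[0,1]$. Define $\omega^a_v=\mathbf 1_{U_v\le a}$ in $Q$ and $\omega^a_v=\mathbf 1_{U_v\le\pi}$ elsewhere, for $\pi\le a\le a_1:=\pi+b/s$. Choose the constant $b>0$ so small that the law of the data in $\Lambda_{5s}(0)$ changes by at most $1/1200$ in total variation.

For an inner $z$, let $Y_z$ count the pixels of $\Lambda_s(z)$ that flip during this process and belong to $\mathcal D_{4s}$ just before they flip. Let $Y(a)$ be the count for $z=0$ up to time $a$. It is a counting process with intensity $X^0(a)/(1-a)$. With $h=\lceil\mu/s\rceil\le3\mu/s$, we get
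$$\mathbb E\min\{Y_0,h\}\ge\int_\pi^{a_1}\mathbb E\big[X^0(a)\mathbf 1_{Y(a)<h}\big]\,da\ge\frac{b\mu}{2s}\Big(\frac1{1200}-\mathbb P(Y_0\ge h)\Big).$$
Whether or not $\mathbb P(Y_0\ge h)\ge1/2400$, it follows that $\mathbb E\min\{Y_0,h\}\ge c_1h$, with $c_1$ independent of $n$. The average of $\min\{Y_z,h\}$ over the inner boxes is bounded by $h$. Hence, with probability at least $c_1/2$,
$$\sum_{z\text{ inner}}Y_z\ge\frac{c_1n^2\mu}{2s}.\tag{13}$$

Each $X_z$ is independent of the collection of all but $80$ of the others. By the Lovász local lemma [4, Chapter 5], all outer $X_z$ are at most $\mu$ with probability at least $(80/81)^{Cn^2}$. This event is independent of (13). On it, Lemma 4.1(b) gives
$$T(Q,\Lambda)\le Cn\mu/s.\tag{14}$$

*Step 3: the contradiction.* The density of the law of $\omega^{a_1}$ with respect to that of $\omega^\pi$ has second moment at most $e^{Cn^2}$. So with probability $1-o(1)$, the circuits of Step 1 exist both in $\mathcal S^+(\omega^\pi)$ and in $\mathcal S^-(\omega^{a_1})$. By monotonicity, for every $a\in[\pi,a_1]$ we then have $\sigma^+_\Lambda=1$ on the first circuits and $\sigma^-_\Lambda=0$ on the second.

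For $v$ in an inner box, the interiors of its two circuits lie in $\Lambda_{4s}(v)$. It follows that
$$\sigma^+_\Lambda(v)\ge\sigma^+_{\Lambda_{4s}(v)}(v),\qquad\sigma^-_\Lambda(v)\le\sigma^-_{\Lambda_{4s}(v)}(v).$$
Every pixel counted in (13) therefore belongs to $\mathcal C(\Lambda)$ just before it flips. By Lemma 4.1(c),
$$\sum_{z\text{ inner}}Y_z\le\nu\big(G_\Lambda(\omega^{a_1})-G_\Lambda(\omega^\pi)\big)\le\nu\,T(Q,\Lambda).$$
Choose $n$ so large that this is incompatible with (13) and (14). Those two inequalities hold together with probability at least $(c_1/2)(80/81)^{Cn^2}$. This is a contradiction when $\delta$ is small. □

We return to inhomogeneous data on $V$. For an integer $r\ge1$ and $\varepsilon_0>0$, we consider the condition
$$\sum_{\{w,w'\}\in E,\ \{w,w'\}\subset\Lambda_r(v)}|\pi_w-\pi_{w'}|\le\varepsilon_0r^2\quad\text{for all }v\in V.\tag{15}$$

**Lemma 4.3.** *For each $\varepsilon>0$ there are $\varepsilon_0>0$ and $R_1$ with the following property. If (15) holds, $R\ge\max\{r,R_1\}$, $Q=\Lambda_R(v)$ and $\Lambda=\Lambda_{5R}(v)$, then*
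$$\mathbb E|\mathcal C(\Lambda)\cap Q|\le\varepsilon R\,\mathbb E\,T(Q,\Lambda).$$

*Proof.* Partition $\mathbb Z^2$ into nested square *cells* of side $7^j$, for $j_0<j\le j_0+k$. Here $j_0$ is fixed so that $7^{j_0}\ge2R_0+1$. The *core* of a cell is the central one of its $49$ subsquares. If the core is $\Lambda_n(z)$, then $\Lambda_{5n}(z)$ lies in the cell. We call a cell in $V$ *closed* if $T(\Lambda_n(z),\Lambda_{5n}(z))=0$. This event depends only on the data in the cell outside its core. If a cell in $Q$ is closed, then $\Phi$ splits, and $G_\Lambda$ does not depend on the data in its core.

Let $d=7^{j_0+k}$ and $\varepsilon'>0$. Call a cell of side $d$ *flat* if it lies in $Q$ and the sum of $|\pi_w-\pi_{w'}|$ over its edges is at most $\varepsilon'/d^2$. The data in a flat cell are within $\varepsilon'$, in total variation, of identically distributed data. For $w\in Q$, set $I_w=0$ if $w$ lies in the core of a closed cell contained in a flat cell. Set $I_w=1$ otherwise. Then
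$$\partial_wG_\Lambda=I_w\,\partial_wG_\Lambda.$$

The variable $I_w$ does not depend on $\omega_w$. It can depend on $\omega_{w'}$ only if the smallest cell containing both pixels has $w$ in its core and $w'$ outside its core. Hence $I_w$ and $I_{w'}$ cannot both depend on the other pixel. The variables
$$Z_w:=I_w\,\frac{\omega_w-\pi_w}{\pi_w(1-\pi_w)}$$
are therefore centered and orthogonal. They depend only on the data in $Q$, and $\mathbb E[G_\Lambda Z_w]=\mathbb E\,\partial_wG_\Lambda$. Condition on the data outside $Q$, and use Lemma 4.1(c) and the Cauchy-Schwarz inequality. This gives
$$\mathbb E|\mathcal C(\Lambda)\cap Q|\le\nu\,\mathbb E\Big[G_\Lambda\sum_wZ_w\Big]\le C\,\mathbb E\,T(Q,\Lambda)\Big(\sum_w\mathbb EI_w\Big)^{1/2}.\tag{16}$$

A uniformly chosen pixel of a cell of side $d$ lies in the core at each of the $k$ scales independently, with probability $1/49$. The cells whose cores contain it are closed or not according to disjoint sets of data. By Lemma 4.2, the average of $\mathbb EI_w$ over a flat cell is at most $(1-\delta/49)^k+\varepsilon'$.

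By (15), the sum of $|\pi_w-\pi_{w'}|$ over the edges of $Q$ is at most $C\varepsilon_0R^2$. So at most $C\varepsilon_0d^4R^2/\varepsilon'+CdR$ pixels of $Q$ lie outside flat cells. Altogether,
$$\sum_w\mathbb EI_w\le CR^2\Big((1-\delta/49)^k+\varepsilon'+\frac{\varepsilon_0d^4}{\varepsilon'}+\frac dR\Big).$$
Choose $k$ and $\varepsilon'$, then $\varepsilon_0$ and $R_1$, and apply (16). □

**Theorem 4.4.** *There is $\varepsilon_0=\varepsilon_0(\lambda,\eta)>0$ such that (15) implies*
$$\mathbb P\big(T(\Lambda_1(v),\Lambda_L(v))>0\big)\le Ce^{-cL/r^2}\quad\text{for all }v\in V\text{ and }L\ge2.$$

*Proof.* Let $M(R)=\max_v\mathbb E|\mathcal D_R\cap\Lambda_R(v)|$. By Lemma 4.1(b),
$$\mathbb E\,T(\Lambda_R(v),\Lambda_{5R}(v))\le CM(R)/R.$$
Also $\mathcal D_{6R}\cap\Lambda_R(v)\subset\mathcal C(\Lambda_{5R}(v))$. Cover a window of radius $6R$ by a bounded number of windows of radius $R$. For a small enough $\varepsilon$, Lemma 4.3 then gives
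$$M(6R)\le C\varepsilon M(R)\le M(R)/36\qquad\text{for }R\ge R_2:=\max\{r,R_1\}.$$
Since $M(R_2)\le9R_2^2$, we have $M(R)\le9R_2^4/R^2$ along $R=6^jR_2$. Thus $M(R)$ is smaller than any prescribed absolute constant for some $R\le Cr^2$.

Partition $V$ into squares of side $R$. Each square meets $\mathcal D_R$ with probability at most $M(R)$, and these events are independent for squares at mutual distances greater than $2R$. We may assume that $L/R$ is large. If the tension is positive, Lemma 4.1(a) gives a path in $\mathcal D_R$ from distance $R+2$ to distance $L-R$ from $v$. Hence there is a self-avoiding chain of $n=\lceil cL/R\rceil$ adjacent squares, starting near $v$, all of which meet $\mathcal D_R$. The probability of this is at most $C4^nM(R)^{n/49}\le Ce^{-n}$. □

## 5 Denoising Algorithms

We now combine the two parts of the analysis. Our assumption on the noisy image is the following.

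**(N)** The pixels $x_v\in\{0,\dots,K\}$ are independent, with $\mathbb P(x_v=0)\ge\eta$ and $\mathbb P(x_v=K)\ge\eta$. For some integer $r\ge1$ and each $t=0,\dots,K-1$, the probabilities $\pi_v=\mathbb P(x_v>t)$ satisfy (15), with $\varepsilon_0$ from Theorem 4.4.

For salt-pepper noise of level $p>0$ on a clean image $x^\circ\in\{0,\dots,K\}^V$, we have $\eta=p/2$ and
$$\pi_v=p/2+(1-p)\mathbf 1_{x^\circ_v>t}.$$
So (N) holds if each level line of $x^\circ$ has length at most $\varepsilon_0r^2$ in every window of radius $r$. In particular, suppose that these lengths are at most $C_0n$ in every window of radius $n$, for all $n\ge1$. Then (N) holds with $r=\lceil C_0/\varepsilon_0\rceil$, at every noise level and every image size. The same applies to uniformly distributed random-valued impulses, with $\eta=p/(K+1)$.

**Theorem 5.1.** *Fix $K$, a rational $\lambda>0$, $\eta>0$, $\rho_0<1/8$, the product $\alpha\beta$, and $A\ge1$. Assume (N), and put $\ell:=r\log(2m)$. With probability at least $1-m^{-A}$, the following holds for Algorithm 1 with any $\rho\le\rho_0$, and for Algorithm 2 with any $\rho\le c\ell^{-72}$ and any order of the pixels.*

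*The sequence $u^k$ converges to a solution $u^\infty$ of (1). For every $\varepsilon\in(0,1)$,*
$$\|u^k-u^\infty\|\le\varepsilon\quad\text{whenever}\quad k\ge C\rho^{-1}\ell^{73}\log\frac1{\rho\varepsilon}.$$
*For such $k$ with $\varepsilon=1/(3m)$, rounding $u^k$ with a suitable common offset, computed from $u^k$, gives an exact integer solution of (1).*

*Proof.* By Theorem 4.4 and a union bound over pixels and levels, $x$ is $L$-decoupled with the stated probability for $L=\lceil Cr^2\log(2m)\rceil$. Then $\kappa\le C\ell^{36}$, and Theorem 3.2 gives the rate.

For the last claim, regard the fractional parts of the entries of $u^k$ as points on a circle of length one. Let $t\in[0,1)$ be the midpoint of the largest gap between them. Every entry of $u^k$ is at distance at least $1/(2m)$ from $\mathbb Z+t$. Hence
$$\lceil u^k-t\rceil=\lceil u^\infty-t\rceil=\sum_{j=0}^{K-1}\mathbf 1_{u^\infty>j+t}.$$
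No entry of $u^\infty$ lies in $\mathbb Z+t$. So each of these level sets is unchanged for nearby levels, and therefore minimizes $H^j$. Their sum is a solution. □

At a single pixel, the dependence on the image size disappears altogether.

**Theorem 5.2.** *Fix $K$, a rational $\lambda>0$, $\eta$, $r$, and parameters $\alpha,\beta$ with $\rho<1/8$. Under (N), the iterates of Algorithm 1 satisfy*
$$\big(\mathbb E|u^k_v-u^\infty_v|^2\big)^{1/2}\le C\exp(-ck^{1/40})\quad\text{for all }v\in V\text{ and }k\ge1,$$
*with constants independent of $m$.*

*Proof.* The limit exists for every $x$, by Theorem 3.2 with a large $L$. One iteration of Algorithm 1 moves information by one pixel. Thus $u^k_v$ and $u^{k+1}_v$ are unchanged if we run the algorithm on the cropped image $V'=\Lambda_{k+1}(v)$. This image has at most $(2k+3)^2$ pixels and inherits (N).

Let $L=\lceil k^{1/40}\rceil+1$. By Theorem 4.4, the cropped image is $L$-decoupled except with probability $Ck^2e^{-cL}$. When it is, we have $\kappa^2\le Ck^{9/10}\log^{12}(k+1)$, and Theorem 3.2 gives
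$$|u^{k+1}_v-u^k_v|\le Ck\exp(-ck^{1/40}).$$
When it is not, the increment is still bounded by $C$, by (9). Hence $\mathbb E|u^{k+1}_v-u^k_v|^2\le C\exp(-ck^{1/40})$. Summing the square roots over $k$ completes the proof. □

We close this section by showing that the noise cannot be dispensed with. Take $\lambda=1$ and a black $n\times n$ image with a white horizontal stripe of height two. The stripe runs across the full width, at distance at least four from the top and the bottom. Form one image by making one pixel at the left end of the stripe black. Form another by making white the two pixels just above the stripe in the first two columns.

In an unmodified column, keeping the stripe and erasing it have the same energy, and every other choice costs at least one more. Comparing energies column by column shows that the right end of the stripe is black in every solution for the first image. It is white in every solution for the second. Both images satisfy (15) with a bounded $r$, and they differ only in the first two columns. So on one of them Algorithm 1 has error at least $K/2$ after $n-3$ iterations, where $n=\sqrt m$. Any method that moves information a bounded distance per iteration likewise needs order $\sqrt m$ iterations.

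## 6 Conclusions

For the anisotropic L1/TV model with a fixed number of gray levels and a rational parameter, the number of iterations of the proximity algorithm is bounded by a polynomial in the decoupling radius and $\log m$, times $\log(1/\varepsilon)$. On cartoon-like images, impulsive noise of any fixed positive level makes this radius logarithmic with high probability. This gives polylogarithmic iteration counts and a pixelwise rate independent of the image size. It also gives convergence of the component-wise Gauss-Seidel algorithm with an inverse polylogarithmic step size.

We have not proved that the Gauss-Seidel version is faster than Algorithm 1, or that it converges throughout the range $\rho<1/8$ used in [14]. Our results do not cover the isotropic total variation. Condition (15) enters only through Theorem 4.4, so any extension of that estimate to densely textured images would extend Theorems 5.1 and 5.2 as well.
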